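\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\len}{\mathit{len}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{Decidability Results for Quadratic Word Equations with One Length Inequality and Regular Expression Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the lengths of the solutions of quadratic word equations, in which every variable occurs at most twice, in the presence of arbitrary regular expression constraints. We do not assume that the equations have a solved form, and we do not bound the number of variables. The resulting sets of lengths need not be definable in Presburger arithmetic.

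We prove two main theorems. First, the supremum of any integer linear function of the lengths, over all solutions of such a system, is computable. It follows that satisfiability together with one arbitrary linear length inequality is decidable, and that one can decide whether the system implies a given conjunction of length inequalities. Second, if in addition no variable is repeated on the left-hand sides, then all implied linear length inequalities follow from a finite set of them, which can be computed.
\end{abstract}

\section{Introduction}

Satisfiability of word equations is decidable~\cite{makanin}, also when the variables are constrained by regular expressions~\cite{schulz}. Formulas that arise in the analysis of string-manipulating programs contain a third kind of atom: linear inequalities between lengths. Whether word equations with such length constraints are decidable was open for decades. Gambhir~\cite{gambhir} has recently shown that they are not (see also~\cite{ternary}). We therefore want to know which questions about the lengths of solutions can still be answered exactly.

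Ganesh, Minnes, Solar-Lezama and Rinard~\cite{gmsr} approached the problem through the length constraints that an equation \emph{implies}. They identified the main obstacle as not knowing whether these have a finite representation, and they gave one for equations that have a \emph{solved form}. As they point out, even $XabY=YbaX$ has no solved form. This equation is \emph{quadratic}: no variable occurs in it more than twice. Later work decides length constraints for special families of quadratic equations~\cite{dghmn,linmaj,daykonefal}, but not for the whole class.

\smallskip
\noindent{\bf Problem Statement:} We consider two questions about quadratic word equations with regular expression constraints. First, can we decide whether they imply a given linear length inequality? Equivalently, is satisfiability decidable after one inequality, such as $2\,\len(X)+3\le \len(Y)+\len(Z)$, is added? Second, do all the implied inequalities follow from finitely many?

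\subsection*{Summary of Contributions}

\begin{enumerate}
\item For quadratic word equations with regular expression constraints, we compute the supremum of any integer linear function of the lengths. This answers the first question positively. Boolean connectives are allowed, and so is any number of further length constraints whose coefficients all have one sign. (Section~\ref{sec:dec})

\item If the equations are quadratic and no variable is repeated on their left-hand sides, we compute a finite and complete set of implied length inequalities. This answers the second question for a class that contains $XabY=YbaX$. (Section~\ref{sec:finite})

\item Both results persist when straight-line definitions are added on top of the equations. These definitions may use earlier variables any number of times. (Section~\ref{sec:defs})
\end{enumerate}

We do not settle either question for arbitrary word equations, nor the second question for all quadratic ones. An equality $\len(X)=\len(Y)$ counts as two inequalities. We can decide whether it is implied, but our results do not decide whether it is satisfiable.

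Section~\ref{sec:prelim} fixes the language and recalls how the solutions of a quadratic equation are represented by a finite graph. Sections~\ref{sec:dec} to~\ref{sec:defs} contain the proofs, and Section~\ref{sec:rel} discusses earlier work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax}

\noindent{\bf Terms and Atomic Formulas:} Let $\Sigma$ be a finite nonempty alphabet. A \emph{term} is a concatenation of letters and string variables, and $\epsilon$ is the empty string. An atomic formula is one of the following:
\begin{itemize}
\item a \emph{word equation} $U=V$ between terms;
\item a \emph{membership constraint} $t\in RE$, for a term $t$ and a regular expression $RE$;
\item a \emph{length constraint} $\sum_i c_i\,\len(X_i)\le c$, with integers $c_i,c$.
\end{itemize}
Variables over $\mathbb N$ can be represented by lengths of fresh string variables. A length constraint is \emph{mixed} if some $c_i$ is positive and another is negative. A \emph{formula} is a Boolean combination of atomic formulas.

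\smallskip
\noindent{\bf Formula Nomenclature:} A formula is
\begin{itemize}
\item \emph{quadratic} if each variable occurs at most twice in its word equations, taken together;
\item \emph{left-linear} if each variable occurs at most once in the left-hand sides of its word equations, taken together;
\item \emph{unmixed} if it contains no mixed length constraint.
\end{itemize}
Occurrences in membership and length constraints are never counted.

\subsection{Semantics and Definitions}

Variables range over $\Sigma^*$. For a formula $\phi$ with variables $X_1,\dots,X_k$, let $\Len(\phi)\subseteq\mathbb N^k$ be the set of vectors $(\len(X_1),\dots,\len(X_k))$ of its solutions. Following~\cite{gmsr}, a length constraint is \emph{implied} by $\phi$ if it holds on $\Len(\phi)$. A set $\R$ of implied length constraints is \emph{complete} if every length constraint implied by $\phi$ is a consequence of $\R$.

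\subsection{Representation of Solutions}\label{sec:graph}

We use the graph of Nielsen transformations, with regular constraints as in~\cite{robdie} and lengths as in~\cite{linmaj}.

\smallskip
\noindent{\bf States:} Fix a finite alphabet $\Gamma$, a morphism $\mu$ from $\Gamma^*$ to a finite monoid $\Mon$, and an ordered set $\X$ of $n$ variables. A \emph{state} $s=(\Y,U,V,m)$ consists of a set $\Y\subseteq\X$ of \emph{live} variables, words $U,V\in\Y^*$, and a morphism $m:\Y^*\to\Mon$. We require that no variable occurs more than twice in $UV$, and that $U$ and $V$ do not begin with the same variable. The first variables of $U$ and $V$ are the \emph{heads}.

A \emph{solution} of $s$ is a morphism $\sigma:\Y^*\to\Gamma^*$ that maps each variable to a nonempty word and satisfies $\sigma(U)=\sigma(V)$ and $\mu\circ\sigma=m$. Its \emph{length vector} $v$ is indexed by $\X$ and one extra coordinate $\bullet$. It has $v(x)=|\sigma(x)|$ for live $x$, $v(x)=0$ for the other variables, and $v(\bullet)=1$. We write $\Len(s)$ for the set of these vectors, and $e_x$ for the unit vector of coordinate $x$.

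\begin{lemma}\label{lem:normal}
Given an unmixed quadratic formula $\phi$, one can compute $\Gamma$, $\mu$, $\X$ and finitely many states such that $\Len(\phi)$ is the union of the projections of their sets $\Len(s)$ to the variables of $\phi$. If $\phi$ is left-linear, then no variable is repeated in the word $U$ of any of these states.
\end{lemma}

\begin{proof}
We take the union over finitely many choices. Choose truth values for the atoms that make $\phi$ true. Replace each false equation $U=V$ by one of
\[
U=VaY,\qquad UaY=V,\qquad U=ZaY\ \wedge\ ZbY'=V\quad(a\ne b),
\]
with letters $a,b\in\Sigma$ and fresh variables $Y,Y',Z$. Join the equations into one, $U_1\#U_2\#\cdots=V_1\#V_2\#\cdots$, where $\#$ is a new letter and the variables are constrained to $\Sigma^*$. Put $\Gamma=\Sigma\cup\{\#\}$. Replace each occurrence of a letter $a\in\Gamma$ in this equation by a fresh variable constrained to $\{a\}$. These steps keep the equation quadratic, and keep it left-linear if it was.

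Let $c$ bound the absolute values of the constants in the length constraints. Let $\mu(w)$ record $\min(|w|,c+1)$ and the Boolean transition matrices of $w$ in automata for all the regular sets in use. No length constraint is mixed, so the $\mu$-images of the variables determine the truth of all membership and length constraints. Choose these images in agreement with the chosen truth values and the added constraints. Delete the variables of length $0$, make the other variables in use live, and cancel the longest common prefix of the two sides. \qed
\end{proof}

\noindent{\bf Moves:} A move leads from one state to another. It has a \emph{winner} $x$ and a \emph{loser} $y$, and is either \emph{proper} or \emph{closing}.
\begin{itemize}
\item Suppose $U$ and $V$ are nonempty, and let $x,y$ be the two heads, in either order. A proper move substitutes $x\mapsto yx$ and replaces $m(x)$ by any $p\in\Mon$ with $m(y)p=m(x)$. A closing move requires $m(x)=m(y)$, substitutes $x\mapsto y$, and removes $x$ from $\Y$. In both cases the longest common prefix of the two sides is then cancelled.
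\item Suppose $U=V=\epsilon$ and $\Y\neq\emptyset$. Let $x$ be the first live variable, let $y=\bullet$, and let $a\in\Gamma$. A proper move replaces $m(x)$ by any $p$ with $\mu(a)p=m(x)$. A closing move requires $m(x)=\mu(a)$ and removes $x$ from $\Y$.
\end{itemize}
The net effect of a proper move of the first kind is to delete the head $y$ and to insert $y$ just before the other occurrence of $x$, if there is one. The winner $x$ remains a head. No move increases $|UV|$ or creates a third occurrence of a variable.

A move has the matrix $I+e_xe_y^{\top}$, which adds coordinate $y$ to coordinate $x$. For a walk $\alpha$ in the graph of states and moves, let $M_\alpha$ be the product of the matrices of its moves, taken from left to right. A \emph{loop} is a nonempty walk that ends where it starts. The \emph{final} state is the one with $\Y=\emptyset$, and a \emph{run} is a walk that ends there. We have
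\begin{equation}\label{eq:runs}
\Len(s)=\{M_\rho\, e_\bullet : \rho\text{ is a run from }s\}.
\end{equation}
Indeed, a solution of the target of a move gives a solution of its source: prepend the value of the loser (or the letter $a$) to the value of the winner, taking the latter to be empty if the move is closing. This multiplies the length vector by the matrix of the move. Conversely, every solution of a non-final state arises in this way from a solution of smaller total length. For a nonempty equation, take as winner a head whose value is at least as long as that of the other head.

From now on we discard all states that have no run, and we let $N$ be the number of remaining states. For the data of Lemma~\ref{lem:normal}, $N$ is at most exponential in a polynomial of the size of $\phi$.

\smallskip
\noindent{\bf Components:} A \emph{component} is a strongly connected component of the graph. A move or walk is \emph{inner} if it stays within one component. A variable is \emph{active} in a component if it wins some inner move of that component. It is \emph{balanced} at a state if it occurs equally often in $U$ and in $V$.

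Inner moves are proper, since $\Y$ never grows. In a component where the equation is empty, all inner moves have the same winner and the loser $\bullet$. We will use two more facts.
\begin{description}
\item[(F1)] In a component where the equation is nonempty, every active variable occurs exactly twice at every state. Indeed, a proper move whose winner occurs once decreases $|UV|$, so it is not inner. The other proper moves preserve the number of occurrences of every variable.
\item[(F2)] If two consecutive inner moves have different winners, then the winner of the first is the loser of the second. This is because it is still a head.
\end{description}

\subsection{Examples}

\begin{example}\label{ex:central}
The equation $XabY=YbaX$ has the solutions $X=\epsilon$, $Y=(ab)^ia$ and $X=(ba)^ib$, $Y=\epsilon$ for all $i\geq0$, but $X=Y=\epsilon$ is not a solution. Hence
\[
\len(X)\ge0,\qquad \len(Y)\ge0,\qquad \len(X)+\len(Y)\ge1
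\]
is a complete set of implied length constraints. It decides satisfiability with any one inequality. It does not do so for two: $\len(X)=\len(Y)$ is consistent with this set, but it would force $X=Y$ and $ab=ba$.
\end{example}

\begin{example}\label{ex:unbalanced}
Take the equation $AABC=CDDB$ from~\cite{gambhir}, with the trivial monoid. The moves
\[
CA,\ AC,\ DA,\ BD,\ AB,\ CA,\ DC,\ BD,\ CB,
\]
each written as winner followed by loser, form a loop. So all four variables are active. At the initial state $B$ and $C$ are balanced, while $A$ and $D$ are not. Every solution has $\len(A)=\len(D)$. Thus an active variable cannot always be lengthened on its own.
\end{example}

\section{The Decidability Theorem}\label{sec:dec}

A \emph{weight vector} is an integer row vector $\lambda$ indexed by $\X\cup\{\bullet\}$. Our goal is to compute
\[
\opt(s,\lambda)=\sup\{\lambda v : v\in\Len(s)\}\ \in\ \mathbb Z\cup\{\infty\}.
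\]
We carry weights along walks: after a walk $\alpha$, the vector $\lambda$ has become $\lambda M_\alpha$. In other words, \emph{each move adds the weight of its winner to the weight of its loser}. If $\alpha$ leads from $s$ to $s'$, then~\eqref{eq:runs} gives
\begin{equation}\label{eq:mono}
\opt(s,\lambda)\ \ge\ \opt(s',\lambda M_\alpha).
\end{equation}

\subsection{What is Hard about One Inequality?}

Finiteness of the graph is not enough. For an arbitrary finite graph labelled with nonnegative integer matrices, it is undecidable whether some run $\rho$ satisfies $\lambda M_\rho v>0$. This problem contains the emptiness problem for probabilistic automata~\cite{paz}. The difficulty is that positive and negative weights may both grow exponentially and cancel only at the end of the run. A component may contain many interleaved loops, so we also cannot accelerate them one at a time.

\subsection{Proof Idea}

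We show that this kind of cancellation does not arise among the active variables of a quadratic equation. A balanced active variable can be lengthened on its own, even under regular constraints. So if it ever has positive weight, the supremum is infinite (Lemma~\ref{lem:pump}). Unbalanced variables may have positive weight, but when two of them meet in a move, the loser becomes balanced. As a result, if the supremum is finite, the weights of the active variables have a ceiling within each component (Lemma~\ref{lem:ceiling}).

Given the ceiling, a very negative weight spreads to all the variables that keep winning. Every sufficiently long walk therefore contains a loop that either raises no weight or restores the weights of its winners (Lemma~\ref{lem:loop}). Such a loop can be deleted without loss, or else repeated to make the objective arbitrarily large. We tell these cases apart by recursion on later components.

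\subsection{Pumping a Balanced Variable}

\begin{lemma}\label{lem:pump}
Let $z$ be balanced at $s$ and active in the component of $s$. Then there are a vector $u$ and an integer $c>0$ such that $u+jc\,e_z\in\Len(s)$ for all $j\ge0$.
\end{lemma}

\begin{proof}
We first reduce to the case that the equation is empty or $z$ is a head. Otherwise, take a shortest inner walk $\alpha$ from $s$ to a state where $z$ is a head. The variable $z$ neither wins nor loses along $\alpha$. So it remains balanced, and $M_\alpha e_z=e_z$. The claim for the end of $\alpha$ therefore gives the claim for $s$.

It now suffices to find a loop $\delta$ at $s$ all of whose moves are won by $z$. For any $u\in\Len(s)$ we then have $M_\delta^{\,j}u=u+jc\,e_z$, where $c>0$ is the sum of $u(y)$ over the successive losers $y$ of $\delta$. If the equation is empty, any loop at $s$ will do.

Otherwise, by symmetry, write $U=zU'$ and $V=wzV'$. Here $w$ is nonempty, and $z$ does not occur in $U'$, $w$ or $V'$. A proper move won by $z$ rotates $w$ by one position. We will prove that
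\begin{equation}\label{eq:fix}
m(w)^k\,m(z)=m(z)\qquad\text{for some }k\ge1.
\end{equation}
This yields $\delta$. Make $k|w|$ proper moves won by $z$. After the $i$th move, give $z$ the value $m(w_i)m(z)$, where $w_i$ is $w^k$ with its first $i$ symbols removed. These moves are legal and return to $s$.

\smallskip
\noindent{\bf A substitution:} Since $z$ is active, there is a loop $\gamma$ at $s$ in which $z$ wins some move. Let $\theta:\Y^*\to\Y^*$ apply the substitutions of $\gamma$ in order. By the definition of the moves, $m\circ\theta=m$, and $V$ is a suffix of $\theta(V)$. Hence $V$ is a suffix of every $\theta^i(V)$. If $x$ is a winner of $\gamma$, then $\theta(x)$ has $x$ as a proper suffix, so $|\theta^i(x)|\to\infty$. Every other variable is fixed by $\theta$.

Write $V=V_1xV_2$, where $x$ is the last occurrence in $V$ of a winner of $\gamma$. Since $\theta$ fixes $V_2$, the word $V_1x$ is a suffix of $\theta^i(V_1)\theta^i(x)$. For large $i$ it is therefore a suffix of $\theta^i(x)$. As $z$ is a winner, $wz$ is a prefix of $V_1x$. So $wz$ is a factor of $\theta^i(x)$.

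Now read $\gamma$ cyclically. Whenever the winner changes from $y$ to $y'$, fact (F2) shows that the substitution $y'\mapsto yy'$ is applied. No substitution of $\gamma$ erases a symbol, so $y$ occurs in $\theta(y')$. Following these changes around $\gamma$, we see that $x$ occurs in $\theta^{i'}(z)$ for some $i'\geq 0$. Thus $wz$ is a factor of $\theta^{i+i'}(z)$. Applying $m$ gives
\[
m(z)=p\,m(wz)\,q\qquad\text{for some }p,q\in\Mon.
\]

\noindent{\bf A computation in the monoid:} In any solution $\sigma$ of $s$, both $\sigma(z)$ and the longer word $\sigma(wz)$ are prefixes of $\sigma(U)$. Hence $m(wz)=m(z)t$ for some $t\in\Mon$. Choose $k\geq1$ such that the $k$th power of every element of $\Mon$ is idempotent.

Iterating $m(z)=p\,m(z)\,tq$ gives $m(z)=p^k\,m(z)\,(tq)^k$. By idempotence, $m(z)=m(z)(tq)^k$. Since $m(z)t=m(w)m(z)$, this says that $m(z)=m(w)\,m(z)\,r$ with $r=q(tq)^{k-1}$. Iterating again gives $m(z)=m(w)^k\,m(z)\,r^k$. Since $m(w)^k$ is idempotent, \eqref{eq:fix} follows. \qed
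\end{proof}

\subsection{A Ceiling for the Weights}

Consider an inner walk together with an initial weight vector. We call it \emph{safe} if at each of its states, including both ends, every balanced active variable has weight at most $0$. By Lemma~\ref{lem:pump} and~\eqref{eq:mono}, if some inner walk from $s$ with initial weights $\lambda$ is not safe, then $\opt(s,\lambda)=\infty$.

\begin{lemma}\label{lem:ceiling}
Let $H\geq0$. If all active variables have weight at most $H$ at the start of a safe walk, then they have weight at most $H$ throughout it.
\end{lemma}

\begin{proof}
We use induction along the walk. Consider a move with winner $x$ and loser $y$, and let $\lambda$ be the weights before it. The only change is that $y$ gets the weight $\lambda(x)+\lambda(y)$. We may assume that $y$ is active. Then the equation is nonempty, and both $x$ and $y$ occur twice by (F1).

If $x$ or $y$ is balanced, then one summand is at most $0$ and the other is at most $H$. Otherwise $x$ occurs twice on one side, and $y$ occurs twice on the other. The move deletes the head $y$ and inserts $y$ before the second occurrence of $x$. So $y$ is balanced after the move, and its new weight is at most $0$ because the walk is safe. \qed
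\end{proof}

The lemma gives no lower bound on the weights, and no bound at all for inactive variables. We do not need either.

\subsection{Loops in Long Walks}

Consider a loop that occurs as a segment of a walk with weights. It is \emph{falling} if the winner of each of its moves has weight at most $0$ when the move is made. It is \emph{steady} if each of its winners has the same weight at both ends of the loop. For an integer $H\ge1$, define
\[
L_0=1,\qquad L_k=N\,(2kL_{k-1}H+H+1)^k+2kL_{k-1}+N\quad(k\geq1).
\]

\begin{lemma}\label{lem:loop}
Suppose that all active variables have weight at most $H$ throughout an inner walk with at least $L_n$ moves. Then the walk contains a falling loop or a steady loop.
\end{lemma}

\begin{proof}
Suppose it contains neither. We show by induction on $k$ that every segment with at most $k$ distinct winners has fewer than $L_k$ moves. The case $k=n$ is then a contradiction, and the case $k=0$ is trivial.

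For the inductive step, take a segment whose set $W$ of winners has exactly $k$ elements. Put $\ell=L_{k-1}$ and $K=2k\ell H$. By the induction hypothesis, every member of $W$ wins at least one of any $\ell$ consecutive moves of the segment.

We claim that all members of $W$ have weight at least $-K$ at every time $t$ at which at least $2k\ell+N$ moves of the segment remain. Suppose not. Call a member of $W$ \emph{low} at time $t+j$ if its weight is less than $-K+jH$. Some variable is low at time $t$. As all weights on $W$ are at most $H$, a low variable stays low, and a member of $W$ that loses to a low variable becomes low.

Let $D$ be the set of low variables at some time, and suppose $D\ne W$. One of the next $\ell$ moves is won outside $D$, and one of the $\ell$ moves after those is won inside $D$. So some move won outside $D$ is directly followed by a move won inside $D$. By (F2), the winner of the first loses the second, and is low afterwards. Thus the set of low variables grows within every $2\ell$ moves until it is all of $W$.

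At time $t+2k\ell$, every member of $W$ therefore has weight less than $-K+2k\ell H=0$. From then on, the moves of the segment add only negative weights. The next $N$ moves repeat a state, so they contain a falling loop. This proves the claim.

At the times covered by the claim, the weights on $W$ are integers in $[-K,H]$. No two of these times have the same state and the same weights on $W$, since the loop between them would be steady. So there are at most $N(K+H+1)^k$ such times, and the segment has fewer than $L_k$ moves. \qed
\end{proof}

\subsection{Decidability Theorem}

\begin{theorem}\label{thm:opt}
There is an algorithm that, given an unmixed quadratic formula $\phi$ and integers $c_1,\dots,c_k$, decides whether $\phi$ is satisfiable and, if it is, computes the supremum in $\mathbb Z\cup\{\infty\}$ of $\sum_i c_i\,\len(X_i)$ over the solutions of $\phi$.
\end{theorem}

\begin{proof}
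By Lemma~\ref{lem:normal} and~\eqref{eq:runs}, it suffices to compute $\opt(s,\lambda)$ for states $s$ that have a run. For the final state this value is $\lambda(\bullet)$. For any other state we use recursion on the acyclic graph of components.

An \emph{exit} from $s$ is an inner walk from $s$, possibly empty, followed by one move that leaves the component. Every run from $s$ begins with an exit. For $t\geq N$, let
\[
\opt_t(s,\lambda)=\max\{\opt(s',\lambda M_\eta):\ \eta\text{ is an exit from $s$ to $s'$ with at most $t$ moves}\}.
\]
This maximum is over a finite nonempty set and can be computed by recursion. By~\eqref{eq:mono}, it is at most $\opt(s,\lambda)$.

\smallskip
\noindent{\bf The procedure:} Let $H$ be the maximum of $1$ and the entries of $\lambda$, and let $L=L_n$. Note that $L\geq N$.
\begin{enumerate}
\item If some inner walk from $s$ with at most $L$ moves is not safe, return $\infty$.
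\item Consider each inner walk $\alpha\gamma$ from $s$ with at most $L$ moves in which $\gamma$ is a steady loop. Let $s_1$ be the state at the ends of $\gamma$, and let
\[
g=\lambda M_\alpha M_\gamma-\lambda M_\alpha
\]
be the \emph{gain} of the loop.
\begin{enumerate}
\item If $g(z)>0$ for some active variable $z$, return $\infty$.
\item If $\opt_N(s_1,g)>0$, return $\infty$.
\end{enumerate}
\item Otherwise, return $\opt_L(s,\lambda)$.
\end{enumerate}
Every recursive call concerns a later component, so the procedure terminates.

\smallskip
\noindent{\bf Steps 1 and 2 are correct:} We have seen that a walk that is not safe forces $\opt(s,\lambda)=\infty$. In Step~2, the gain $g$ vanishes on the winners of $\gamma$. Hence $gM_\gamma=g$, and
\[
\lambda M_\alpha M_\gamma^{\,j}=\lambda M_\alpha+jg\qquad\text{for all }j\geq0.
\]
In case (a), the weight of $z$ after $\alpha\gamma^j$ exceeds $H$ for large $j$. By Lemma~\ref{lem:ceiling} that walk is not safe, so $\opt(s,\lambda)=\infty$. In case (b), some $v\in\Len(s_1)$ has $gv>0$. The vectors $M_\alpha M_\gamma^{\,j}v$ lie in $\Len(s)$, and their values $\lambda M_\alpha v+j\,gv$ tend to infinity.

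\smallskip
\noindent{\bf Step 3 is correct:} Suppose that Step~3 is reached. Deleting a loop with gain $g$ from a run $\rho$ lowers the value $\lambda M_\rho e_\bullet$ by $gv$, where $v\geq0$ is the length vector of the part of the run after the loop. The gain of a falling loop has no positive entry. So deleting a falling loop never lowers the value.

We next show that $\opt(s_1,g)\le0$ for every pair $s_1,g$ considered in Step~2. Since test (a) failed, $g$ is nonpositive on all active variables. This remains true along every inner walk that starts from $s_1$ with weights $g$, so all loops in such walks are falling. Deleting them shows that $\opt(s_1,g)=\opt_N(s_1,g)$. This is at most $0$ because test (b) failed.

Now take any run from $s$ that begins with at least $L$ inner moves. By Step~1, its first $L$ moves form a safe walk. By Lemmas~\ref{lem:ceiling} and~\ref{lem:loop}, they contain a falling loop or a steady loop. A steady loop found there was considered in Step~2, so its gain satisfies $gv\le0$ for all $v\in\Len(s_1)$. In either case we can delete the loop without lowering the value of the run. Repeating this, we reach a run whose exit has at most $L$ moves. Therefore $\opt(s,\lambda)\le\opt_L(s,\lambda)$, and equality holds. \qed
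\end{proof}

\begin{corollary}\label{cor:sat}
The following problems are decidable.
\begin{enumerate}
\item Is a given quadratic formula with at most one mixed length constraint satisfiable?
\item Does a given unmixed quadratic formula imply a given conjunction of arbitrary length constraints?
\end{enumerate}
\end{corollary}

\begin{proof}
For the first problem, split on the truth value of the mixed constraint. Each case is an unmixed quadratic formula together with one inequality $\sum_i c_i\,\len(X_i)\ge c$. The left-hand side takes integer values, so the case is satisfiable exactly when the formula is satisfiable and the supremum is at least $c$. For the second problem, apply the first to the negation of each conjunct in turn. \qed
\end{proof}

\noindent{\bf Running Time:} The algorithm runs in elementary time. We have $L_k\le(10nNHL_{k-1})^n$, so $L\le(10nNH)^{n^{n+1}}$. The weights passed to a recursive call are at most $2(L+1)H$, and the recursion has depth at most $N$. Hence $H$ and $L$ stay triply exponential in the input size. The same holds for the bit lengths of all weights, since a move or a subtraction at most doubles the largest absolute value. We do not know the exact complexity.

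\section{A Finite Representation of the Implied Length Constraints}\label{sec:finite}

Theorem~\ref{thm:opt} tests implied constraints one at a time, and its search depends on their coefficients. For left-linear formulas, a single finite set accounts for all of them. The reason is that the situation of Example~\ref{ex:unbalanced} cannot occur. Call a state \emph{left-linear} if no variable is repeated in $U$.

\begin{lemma}\label{lem:leftlinear}
Moves preserve left-linearity. In a component of left-linear states, every active variable is balanced at every state.
\end{lemma}

\begin{proof}
There is nothing to prove for the empty equation. A proper move won by the head of $U$ leaves $U$ unchanged. A proper move won by the head of $V$ deletes the head of $U$ and reinserts it at most once. After a closing move, the merged variable occurs in $U$ only where the head of $V$ did. So moves preserve left-linearity and never increase $|U|$.

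By (F1), an unbalanced winner of an inner move would occur twice in $V$. That move would decrease $|U|$, which is impossible within a component. Hence the winner of every inner move is balanced. Such a move preserves the number of occurrences of each variable on each side, and the second claim follows. \qed
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\phi$ be an unmixed, quadratic and left-linear formula. Then the closed convex hull of $\Len(\phi)$ is a rational polyhedron that can be computed from $\phi$. In particular, one can compute a finite and complete set of length constraints implied by $\phi$.
\end{theorem}

\begin{proof}
We use a standard fact~\cite[Theorem~8.3]{rock}: a closed convex set that contains a half-line with direction $r$ is closed under adding nonnegative multiples of $r$.

Say that finite sets $F,R$ of integer vectors \emph{generate} a nonempty set $S$ if the closed convex hull of $S$ is $\conv(F)+\cone(R)$. Sets of this form are closed. So an affine image of $S$ is generated by the images of its generators, where $R$ is mapped by the linear part. By the fact above, a finite union is generated by the unions of the generators of its members.

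We compute generators of $\Len(s)$ for each left-linear state $s$, by recursion on components. For the final state, take $F=\{e_\bullet\}$ and $R=\emptyset$. For another state, let
\[
S=\bigcup_\eta M_\eta\,\Len(s_\eta)\ \subseteq\ \Len(s),
\]
where $\eta$ ranges over the exits from $s$ with at most $N$ moves, and $s_\eta$ is the state at which $\eta$ ends. Recursion gives generators $F,R$ of $S$. Let $E=\{e_z: z\text{ is active}\}$. We claim that $F$ and $R\cup E$ generate $\Len(s)$.

The matrix of an inner move adds an element of $\cone(E)$ to any nonnegative vector. In particular, it maps $\cone(E)$ into itself. So for an inner walk $\alpha\gamma$ in which $\gamma$ is a loop, and for any $v\geq0$,
\[
M_\alpha M_\gamma v-M_\alpha v=M_\alpha(M_\gamma v-v)\in\cone(E).
\]
Deleting loops from the exit of a run therefore gives $\Len(s)\subseteq S+\cone(E)$. Conversely, by Lemmas~\ref{lem:leftlinear} and~\ref{lem:pump}, the convex hull of $\Len(s)$ contains a half-line with direction $e_z$ for each active $z$. Its closure thus contains $\conv(F)+\cone(R\cup E)$. This proves the claim.

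If $\phi$ is unsatisfiable, the constraint $0\le-1$ suffices. Otherwise Lemma~\ref{lem:normal} gives generators of $\Len(\phi)$. Fourier--Motzkin elimination turns them into a finite set $\R$ of integer linear inequalities that defines the closed convex hull. Every length constraint implied by $\phi$ holds on this hull, so it is a consequence of $\R$. \qed
\end{proof}

\section{Adding Straight-Line Definitions}\label{sec:defs}

Most of the equations in the benchmarks examined in~\cite{gmsr} equate a variable with an expression. When they define new variables, such equations need not count towards the limit of two occurrences. We can also allow a definition to split a string into pieces.

A \emph{straight-line extension} of $\phi$ is a formula $\phi\wedge\delta_1\wedge\dots\wedge\delta_r$ in which each $\delta_j$ is an equation $Y_1\cdots Y_p=t$ with $p\geq1$. The variables $Y_1,\dots,Y_p$ must be distinct. They must not occur in $t$, in an earlier $\delta_i$, or in a word equation of $\phi$. The term $t$ is otherwise arbitrary, and the membership and length constraints of $\phi$ may mention all variables.

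\begin{corollary}
Theorem~\ref{thm:opt}, Corollary~\ref{cor:sat} and Theorem~\ref{thm:poly} also hold for straight-line extensions of the formulas that they cover.
\end{corollary}

\begin{proof}
We eliminate $\delta_1$, say $Y_1\cdots Y_p=t$, and repeat. Substitute for each variable $X$ of $t$, throughout the formula, a product $X^{(1)}\cdots X^{(p)}$ of fresh variables. Let $t'$ be the result of this substitution in $t$. For each of the finitely many factorizations $t'=t_1\cdots t_p$ into possibly empty terms, substitute $t_i$ for $Y_i$ everywhere and drop $\delta_1$.

A solution of any resulting formula gives a solution of the original one. Conversely, in a solution of the original formula, the $p-1$ boundaries between the $Y_i$ mark at most $p-1$ positions in the value of each $X$, over all its occurrences in $t$. Cutting the value at these positions gives a solution of one of the resulting formulas.

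The substitutions preserve whether $\phi$ is quadratic, left-linear or unmixed, and the remaining $\delta_j$ still form a straight-line extension. The old lengths are integer affine functions of the new ones. Suprema and generators can be computed for finite unions of affine images, which proves the two theorems. Corollary~\ref{cor:sat} follows as before. \qed
\end{proof}

\section{Related Work}\label{sec:rel}

Makanin~\cite{makanin} proved that word equations are decidable, and Schulz~\cite{schulz} added regular constraints. Matiyasevich~\cite{mat} related equations with length constraints to Hilbert's Tenth Problem. Gambhir's undecidability proof~\cite{gambhir} uses many length equalities, and its equations are not quadratic. Its central device, however, is the Nielsen graph of the quadratic equation in Example~\ref{ex:unbalanced}, in which length equalities single out the repetitions of one loop. Theorem~\ref{thm:opt} shows that a single inequality over such a graph can be decided.

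One line of work allows arbitrary linear length constraints and restricts the equations. It includes solved forms~\cite{gmsr}, the straight-line and chain-free fragments~\cite{linbar,chainfree}, and strictly regular-ordered equations~\cite{dghmn}. The splitting argument of Section~\ref{sec:defs} is the usual one in this line. The work closest to ours is that of Lin and Majumdar~\cite{linmaj}. They show that the lengths of the solutions of a quadratic equation need not be Presburger-definable. They decide length constraints when the associated counter system is flat, meaning that each state lies on at most one simple cycle. Day and Konefal~\cite{daykonefal} treat quadratic equations in at most two variables. Our theorems are incomparable with these. We allow only one mixed inequality, but we cover all quadratic equations and all regular constraints. Satisfiability of quadratic equations with one linear side, without additional constraints, is studied by Yonemoto~\cite{yonemoto}.

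Several of our tools are known. The finite graph of Section~\ref{sec:graph} is classical; see~\cite{robdie,linmaj}. Loops won by a single balanced variable are the basic cycles of Rauzy induction for interval exchanges~\cite{rauzy}. They are also a familiar source of highly periodic solutions, whose existence for quadratic equations is studied in~\cite{dnt}. The calculation at the end of Lemma~\ref{lem:pump} is the standard stability argument for finite monoids, and the induction in Lemma~\ref{lem:loop} is in the style of Rackoff~\cite{rackoff}. To our knowledge, the ceiling of Lemma~\ref{lem:ceiling} and its use to optimize over arbitrary components are new. That lemma depends on active variables occurring exactly twice, and we do not know a replacement for it for general word equations.

\end{document}
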